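\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}

\title{A Simpler Proof of Super-Exponential Regret\\ on the $D$-Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{orseau2024}, repairing an argument of \citet{coquelin2007}, showed that on the $D$-chain with rewards in $[0,1]$, Polynomial UCT and AlphaZero's tree search suffer regret $\exp_2(\exp_2(D-O(\log D)))$, and UCT suffers a tower of $\Omega(D)$ exponentials. Their doubly exponential bounds come from solving two recurrences and joining them at a tuned depth. We replace this with one inequality: for a suitable $K$, the quantity $1+(\text{number of visits})/K$ is at least squared at every step towards the root. The resulting bounds are slightly stronger. The tower for UCT follows in a few lines from the same setup.
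\end{abstract}

\section{Introduction}

After fixing the environment, we treat Polynomial UCT, AlphaZero and UCT in turn. The three results are \eqref{eq:poly}, \eqref{eq:az} and \eqref{eq:uct}. The environment, and the idea of examining the first optimal trajectory, are due to \citet{coquelin2007}. The closest work is that of \citet{orseau2024}, whose assumptions we adopt. The new step is \eqref{eq:key}--\eqref{eq:square}. No result of either paper is used in the proofs.

\section{The $D$-chain environment}

Let $D\geq2$. The environment is a path $n_0,n_1,\dots,n_D$ rooted at $n_0$, with one \emph{exit} at each level. For $1\leq d\leq D$, the children of $n_{d-1}$ are $n_d$ and the exit $n_{d'}$. The exit is terminal and pays $1-d/D$. The node $n_D$ is terminal and pays $1$.

The search runs trajectories from the root, one after another, under one of two conventions. With \emph{full trajectories}, each runs until it meets a terminal node. With \emph{incremental expansion}, a trajectory also stops on meeting a node that has never been visited, and earns $0$ if that node is not terminal. As in \citet{orseau2024}, AlphaZero uses incremental expansion. For the other two algorithms we allow either convention.

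Let $T$ be the number of trajectories completed before the first one that reaches $n_D$. Each of them loses at least $1/D$, so the regret after $t$ trajectories is at least $\min\{t,T\}/D$. The factor $1/D$ does not affect the rates in the abstract. It therefore suffices to bound $T$ from below, and we may assume $T<\infty$. We write $\exp_2(x)=2^x$.

\section{Polynomial UCT lower bound}

Let $m_i$ be the number of completed trajectories that visited $n_i$, and $X_i$ their mean reward. From $n_{d-1}$, each of the three algorithms moves to the child $n_i$, $i\in\{d,d'\}$, with the larger score
\[
  X_i+u(m_{d-1},m_i)\,,
\]
where the bonus $u(p,m)$ is nonnegative and nonincreasing in $m$. Two unvisited siblings have equal scores, and ties go to the exit. We begin with what holds for any such bonus.

From now on, all counts and means are taken after trajectory $T$, so $m_0=T$. The first choice ever made at a node is its exit, whereas trajectory $T+1$ declines every exit. Hence all $D$ exits have already been visited. In particular $T\geq2$, and every node other than $n_D$ has a positive count.

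Fix $1\leq d<D$ and write
\[
  p=m_{d-1}\,,\qquad a=m_d\,,\qquad b=m_{d'}\,,\qquad\text{so that } p\geq a+b\,.
\]
The exit has mean $1-d/D$, while every reward seen through $n_d$ is at most $1-(d+1)/D$. Trajectory $T+1$ nevertheless chooses $n_d$, so
\begin{equation}\label{eq:gap}
  u(p,a)-u(p,b)\geq\frac1D\,,\qquad\text{and in particular } b>a\,.
\end{equation}

Polynomial UCT \citep{coquelin2007} has the bonus $u(p,m)=\sqrt{\sqrt p/m}$. Squaring \eqref{eq:gap} and using $(x-y)^2\leq x^2-y^2$ for $x\geq y\geq0$ gives, with $K=D^4$,
\begin{equation}\label{eq:K}
  \sqrt{Kp}\,\left(\frac1a-\frac1b\right)\geq1\,.
\end{equation}
Therefore
\begin{equation}\label{eq:key}
  \frac{a^2}{K}
  \;\leq\; p\,\frac{(b-a)^2}{b^2}
  \;\leq\; p\,\frac{(b-a)^2}{b^2-a^2}
  \;=\; p\left(1-\frac{2a}{a+b}\right)
  \;\leq\; p-2a\,.
\end{equation}
On completing the square, this reads
\begin{equation}\label{eq:square}
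  \boxed{\;1+\frac{m_{d-1}}K\;\geq\;\left(1+\frac{m_d}K\right)^{2}\;}
\end{equation}
Since $T,K\geq2$, applying \eqref{eq:square} for $d=1,\dots,D-1$ yields
\begin{equation}\label{eq:root}
  T\;\geq\;1+\frac TK\;\geq\;\left(1+\frac{m_{D-1}}K\right)^{2^{D-1}}.
\end{equation}
Finally, $m_{D-1}\geq1$ and $1+x\geq2^x$ on $[0,1]$. Thus, for every $D\geq2$,
\begin{equation}\label{eq:poly}
  T\;\geq\;\exp_2\bigl(2^{D-1}/K\bigr)\;=\;\exp_2\bigl(\exp_2(D-1-4\log_2D)\bigr)\,.
\end{equation}
For instance, $T\geq2^{42}$ at $D=25$, and $T\geq2^{1162}$ at $D=31$.

\begin{remark}
\citet{coquelin2007} discard $u(p,b)$ from \eqref{eq:gap}, which leaves $p\geq a^2/K$. This gives no growth while $a\leq K$. \citet{orseau2024} also derive $p\geq2a$, by discarding $1/D$ instead. They iterate the doubling up to a chosen depth and the squaring from there to the root. Inequality \eqref{eq:key} shows that these two lower bounds on $p$ can be \emph{added}. The sum is easier to iterate than the pair, since a shift turns it into pure squaring, the basic doubly exponential recurrence \citep[see][]{aho1973}. The inner exponent of \citet{orseau2024} is $\floor{D-2-4\log_2D}$, so \eqref{eq:poly} is at least the square of their bound.
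\end{remark}

\section{AlphaZero lower bound}

Consider the selection rule of AlphaGo and its descendants \citep{silver2016,silver2017}. Following \citet{orseau2024}, we take the action values to be empirical means and the prior to be uniform. The bonus is then $u(p,m)=c\sqrt p/(m+1)$, where $c=c_{\text{puct}}/2>0$. By \eqref{eq:gap},
\[
  \frac1D\;\leq\; c\sqrt p\,\frac{b-a}{(a+1)(b+1)}\;\leq\; c\sqrt p\,\left(\frac1a-\frac1b\right).
\]
So \eqref{eq:K}, and with it \eqref{eq:root}, holds for $K=\max\{2,c^2D^2\}$. Here $m_{D-1}\geq2$, because one trajectory expanded $n_{D-1}$ and another took its exit. Using $1+2/K\geq2^{2/K}$, we obtain for every $D\geq2$ and $c>0$
\begin{equation}\label{eq:az}
  T\;\geq\;\exp_2\bigl(2^{D}/K\bigr)\;=\;\exp_2\bigl(\exp_2(\min\{D-1,\;D-2\log_2(cD)\})\bigr)\,.
\end{equation}
For instance, $T\geq2^{655}$ at $c=2$ and $D=20$.

\begin{remark}
The inner exponent of \citet{orseau2024} is $\floor{D-1-2\log_2(cD)}$. Their derivation uses this number as a depth, which must be at most $D-1$. Hence \eqref{eq:az} contains their bound throughout its range.\footnote{We compare with their general formulas, which give $2^{16}$ for Polynomial UCT at $D=25$ and $2^{256}$ for AlphaZero at $c=2$, $D=20$. The larger figures $2^{1024}$ and $2^{2048}$ quoted there as illustrations do not follow from those formulas, and we do not claim them.}
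\end{remark}

\section{UCT lower bound}

UCT \citep{kocsis2006} has the bonus $u(p,m)=\sqrt{2\ln(p)/m}$. Here we keep the idea of \citet{orseau2024}, doubling followed by exponentiation, as both can be read directly from \eqref{eq:gap}. Let $F(x)=\exp(x/(2D^2))$. From $b\geq a+1$ and $u(p,a)\geq1/D$ we get, respectively,
\[
  m_{d-1}+1\geq2(m_d+1)\qquad\text{and}\qquad m_{d-1}\geq F(m_d)\,.
\]
Write $F^{\circ h}$ for the $h$-th iterate of $F$. Since $F$ is increasing and $m_{D-1}\geq1$,
\begin{equation}\label{eq:allh}
  T\;\geq\;F^{\circ h}(m_h)\;\geq\;F^{\circ h}\bigl(2^{D-h}-1\bigr)\qquad\text{for every } 0\leq h<D\,.
\end{equation}

Take $h=\floor{D-3-3\log_2D}$, which is nonnegative exactly when $D\geq15$. Then $2^{D-h}-1\geq4D^3$. To remove the denominators from the tower, note that $e^{2D-1}\geq4D^3$ for $D\geq3$, so that for $x\geq1$,
\[
  F(4D^3x)=e^{2Dx}\geq e^{2D-1}e^x\geq4D^3e^x\,.
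\]
Hence, for every $D\geq15$,
\begin{equation}\label{eq:uct}
  T\;\geq\;F^{\circ h}(4D^3)\;\geq\;4D^3\exp^{\circ h}(1)\,,\qquad h=\floor{D-3-3\log_2D}\,.
\end{equation}
The first inequality is the explicit bound of \citet{orseau2024}. The second shows that the regret reaches $\exp(\dots\exp(1)\dots)$ with $D-O(\log D)$ exponentials. At $D=16$, taking $h=2$ in \eqref{eq:allh} gives $T\geq F(F(16383))\geq e^{e^{25}}$.

\begin{thebibliography}{9}

\bibitem[Aho and Sloane(1973)]{aho1973}
A.~V. Aho and N.~J.~A. Sloane.
Some doubly exponential sequences.
\emph{Fibonacci Quarterly}, 11(4):429--437, 1973.

\bibitem[Coquelin and Munos(2007)]{coquelin2007}
P.-A. Coquelin and R.~Munos.
Bandit algorithms for tree search.
In \emph{Uncertainty in Artificial Intelligence}, pages 67--74, 2007.
arXiv:cs/0703062.

\bibitem[Kocsis and Szepesv\'ari(2006)]{kocsis2006}
L.~Kocsis and C.~Szepesv\'ari.
Bandit based Monte-Carlo planning.
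In \emph{European Conference on Machine Learning}, pages 282--293, 2006.

\bibitem[Orseau and Munos(2024)]{orseau2024}
L.~Orseau and R.~Munos.
Super-exponential regret for UCT, AlphaGo and variants.
arXiv:2405.04407, 2024.

\bibitem[Silver et~al.(2016)]{silver2016}
D.~Silver et~al.
Mastering the game of Go with deep neural networks and tree search.
\emph{Nature}, 529:484--489, 2016.

\bibitem[Silver et~al.(2017)]{silver2017}
D.~Silver et~al.
Mastering chess and shogi by self-play with a general reinforcement learning algorithm.
arXiv:1712.01815, 2017.

\end{thebibliography}

\end{document}
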